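# Drawing Versus Combining Experts' Advice in Online Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract** The strategy WAAC of Zhang and Yang averages all constant rebalanced portfolios, weighting each by its wealth raised to the power $1/\sqrt t$. Cover's exponent 1 has a better guarantee, so we ask what the smaller exponent is good for. We study the strategy *WAAD*, which follows one expert drawn from the same weights. Suppose that there are $T$ days and $N$ stocks, with $\ln T\ll N\le T^{o(1)}$. With exponent $t^{-\alpha}$, the worst-case regret of WAAD is $T^{\max\{\alpha,1-\alpha\}+o(1)}$, so $\alpha=1/2$ is the unique best choice. More generally, for $C_\varepsilon\ln T\le N\le T$, every prior, and every market-independent regularizer or perturbation of follow-the-leader, has regret at least $\sqrt{NT}\,T^{-\varepsilon}$. WAAD attains $O(\sqrt{NT}\ln T)$. The same construction shows that WAAC can beat the best constant rebalanced portfolio by a factor $\exp(T^{1-o(1)})$. The lower bound fails when $N=o(\ln T)$.

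**Keywords** Online portfolio selection · Weak aggregating algorithm · Follow the regularized leader · Regret lower bound

## 1 Introduction

Cover (1991) showed that an investor who assumes nothing about prices can match the growth rate of the best constant rebalanced portfolio (BCRP). His universal portfolio (UP) holds the average of all constant rebalanced portfolios (CRPs), weighted by their wealth. Over $T$ days with $N$ stocks, its logarithmic wealth falls short of that of BCRP by at most $(N-1)\ln(T+1)$ (Cover and Ordentlich 1996).

Zhang and Yang (2016) obtained a close relative of UP by treating CRPs as experts in the weak aggregating algorithm (WAA) of Kalnishkan and Vyugin (2008). Their strategy WAAC raises each expert's wealth to the power $1/\sqrt t$ before averaging. This exponent looks like a pure loss, since it increases the worst-case regret to at least order $\sqrt T$. However, both strategies do two things: they weight the experts, and they combine them. How much of their performance comes from combining? Which exponent is right if the weights must do the work alone?

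To answer these questions, we consider the strategy WAAD, which draws one CRP from the weights each day. It needs one sample per day instead of an integral. We obtain the following results.

- With slightly more than $\ln T$ stocks, drawing from Cover's weights has nearly linear regret. The best power of $t$ to use as the exponent is exactly Zhang and Yang's $1/\sqrt t$ (Theorems 1 and 3).
- Changing the prior does not help. The best regret is $\sqrt{NT}$ up to a factor $T^{o(1)}$, even among all regularized and perturbed versions of follow-the-leader (Theorem 2). The polynomial lower bound known before concerned one regularizer and had a smaller power of $T$.
- Combining can be worth a nearly linear amount. WAAC can exceed the logarithmic wealth of BCRP by $T^{1-o(1)}$, whereas UP never exceeds it (Theorem 4).
- The threshold is of order $\ln T$ stocks. Below it, drawing from Cover's weights has regret $T^{o(1)}$ (Theorem 5).

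Section 2 gives the notation and reviews earlier work. Section 3 describes the two decision rules. Section 4 analyzes WAAD and Sect. 5 analyzes the gain from combining. Section 6 compares the strategies, and Sect. 7 concludes.

## 2 Notation and Literature Review

Let $N\ge2$, and let $\mathbf B$ be the simplex of portfolios in $\mathbb R^N$. The vector $\mathbf x_t$ of price relatives on day $t$ is any nonzero vector with nonnegative entries. Rescaling it so that its largest entry is 1 affects none of our arguments. We write $\mathbf e^i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. A day with $\mathbf x_t=\mathbf 1$ is *idle*. Put

$$S_t(\mathbf b)=\prod_{s\le t}\mathbf b\cdot\mathbf x_s,\qquad G_t(\mathbf b)=\ln S_t(\mathbf b),\qquad G_t^*=\max_{\mathbf B}G_t .$$

A maximizer of $G_t$ is a *leader*. The *regret* of a possibly randomized strategy, on a sequence fixed in advance, is $G_T^*-\mathbb E\sum_{t\le T}\ln(\mathbf b_t\cdot\mathbf x_t)$. Its supremum over all sequences is $R_T$. The all-idle sequence shows that $R_T\ge0$.

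A *regularized leader* is specified by a possibly random function $\Psi:\mathbf B\to[0,\infty]$ with infimum 0, chosen before trading begins, and by numbers

$$\eta_1\ge\dots\ge\eta_T\ge\eta_1/T>0. \tag{1}$$

On day $t$ it holds

$$\mathbf b_t\in\arg\max_{\mathbf b\in\mathbf B}\,\{G_{t-1}(\mathbf b)-\Psi(\mathbf b)/\eta_t\}. \tag{2}$$

We require that a maximizer exists and is selected measurably, using only $t$, the function $G_{t-1}$ and the initial randomness. No convexity is assumed, and everything may depend on $N$ and $T$. A deterministic $\Psi$ gives follow-the-regularized-leader (FTRL), and a random $\Psi$ gives follow-the-perturbed-leader.

Van Erven et al. (2020) asked whether FTRL with the logarithmic barrier has regret $O(N\ln T)$. Zimmert et al. (2022) disproved this with a lower bound of order $2^N\ln T\ln\ln T$, valid once $T$ exceeds a polynomial in $2^N$. In terms of the horizon alone, their bound is $T^\gamma$ for a constant $\gamma<1/2$. This is the closest earlier result. We raise the power to $1-o(1)$ for the barrier with any fixed weight, and we prove the tight power $1/2$ for the whole class (2). Regularizers that depend on the observed prices fall outside this class and can attain regret $O(N\ln T)$ (Jézéquel et al. 2022; Jouanne et al. 2026).

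Jézéquel et al. (2022) also bound the regret of the averaged strategy for constant exponents at most 1. Narayanan and Rakhlin (2010) study single draws from exponential weights for bounded convex losses. Gofer and Mansour (2016) and Guzmán et al. (2021) show that FTRL cannot greatly outperform the best fixed decision, and identity (10) below is of the kind they use. The latter paper also shows that linearized FTRL can outperform by a linear amount. Theorem 4 gives a nearly linear amount for a strategy that uses only the experts' total wealth.

## 3 The WAA with Two Decision Rules

Fix a prior $q$ on $\mathbf B$ and positive exponents $\eta_t$. On each day $t=1,\dots,T$:

1. The investor forms the probability measure $p_t(d\mathbf b)\propto S_{t-1}(\mathbf b)^{\eta_t}q(d\mathbf b)$.
2. WAAC holds the mean $\bar{\mathbf b}_t$ of $p_t$. WAAD holds a portfolio drawn from $p_t$.
3. The market reveals $\mathbf x_t$.

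In the *standard setting*, $q$ is uniform and $1\ge\eta_1\ge\dots\ge\eta_T>0$. The choice $\eta_t=1/\sqrt t$ gives the original WAAC, and $\eta_t=1$ gives UP. Define

$$m_t(\eta)=\frac1\eta\ln\int(\mathbf b\cdot\mathbf x_t)^\eta\,dp_t,\qquad m_t(0)=\int\ln(\mathbf b\cdot\mathbf x_t)\,dp_t,\qquad \Delta_T=\frac{(N-1)\ln(T+1)}{\eta_T}.$$

The function $m_t$ is nondecreasing. On day $t$, WAAC gains $m_t(1)$ and WAAD gains $m_t(0)$ in expectation. We call

$$P_T=\sum_{t\le T}\big(m_t(1)-m_t(0)\big)$$

the *premium for combining*.

The next two lemmas collect known tools. The telescoping argument in Lemma 1 is that of Kalnishkan and Vyugin (2008), and part (b) is an entropy bound for log-concave densities (see Bobkov and Madiman 2011).

**Lemma 1** *In the standard setting, let $\Phi_t(\eta)=\eta^{-1}\ln\int S_t^\eta\,dq$.*

*(a) For $t\le T$ and $\eta_T\le\eta\le1$, we have $\Phi_t(\eta)\ge G_t^*-\Delta_T$. Moreover, $\sum_t m_t(\eta_t)\ge G_T^*-\Delta_T$.*

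*(b) We have $\int(G^*_{t-1}-G_{t-1})\,dp_t\le(N-1)/\eta_t$.*

*Proof* (a) Cover and Ordentlich (1996) proved that $\int S_t\,dq\ge e^{G_t^*}(t+1)^{-(N-1)}$. The first claim follows because $u^\eta\ge u$ on $[0,1]$. Next, $m_t(\eta_t)=\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. Since $\Phi_0=0$ and each $\Phi_t$ is nondecreasing, these terms sum to at least $\Phi_T(\eta_T)$.

(b) Let $F=\eta_t(G_{t-1}-G^*_{t-1})$, and let $\mathbf b^*$ be a leader. For $0<s<1$, concavity gives $F(\mathbf b^*+s(\mathbf b-\mathbf b^*))\ge sF(\mathbf b)$. Hence $\int e^{sF}dq\le s^{-(N-1)}\int e^Fdq$. Jensen's inequality yields $(1-s)\int(-F)\,dp_t\le-(N-1)\ln s$. Divide by $1-s$ and let $s\uparrow1$. □

For a vector $\mathbf x$ of price relatives, let $\nu_t(\mathbf x)$ be the variance of $(\mathbf b\cdot\mathbf x)/(\bar{\mathbf b}_t\cdot\mathbf x)$ under $p_t$. In the standard setting $p_t$ is log-concave, so $\mathbf b\cdot\mathbf x$ is either constant or has a log-concave density. Every log-concave random variable $X$ satisfies $(\mathbb EX^4)^{1/4}\le C\,\mathbb E|X|$ with an absolute constant $C$ (see Lovász and Vempala 2007). The comparison with the exponential law used below goes back to Barlow et al. (1963).

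**Lemma 2** *There are absolute constants $c,C>0$ such that, in the standard setting, for every choice of $\mathbf x_t$ and every $\eta>0$,*

$$m_t(\eta)-m_t(0)\le\eta,\qquad \nu_t(\mathbf x_t)\le C,$$

$$c\,\nu_t(\mathbf x_t)\le m_t(1)-m_t(1/2)\le m_t(1)-m_t(0)\le C\,\nu_t(\mathbf x_t).$$

*Proof* We may assume that $Y=\mathbf b\cdot\mathbf x_t$ is not constant. Its survival function is log-concave. We can therefore write $Y=\varphi(\mathcal E)$, where $\mathcal E$ is standard exponential and $\varphi$ is nonnegative, nondecreasing and concave.

Both $\ln Y$ and $\ln(\mathcal E/Y)$ are nondecreasing functions of $\mathcal E$. Let $X$ and $X'$ be their centered versions. For $p>-1$, the inequalities of Jensen and Chebyshev give

$$\mathbb Ee^{pX}\le\mathbb Ee^{pX}\,\mathbb Ee^{pX'}\le\mathbb Ee^{p(X+X')}=e^{\gamma_0p}\,\Gamma(1+p),$$

where $\gamma_0$ is Euler's constant. For $p>0$, the logarithm of the right side is at most $\pi^2p^2/12$. This proves the first claim. Taking $p=2,1,-1/2$ shows that $u=Y/\mathbb EY$ has $\mathbb Eu^2$ and $\mathbb Eu^{-1/2}$ bounded by absolute constants. This proves the second claim.

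By Cauchy–Schwarz and the moment comparison applied to $u-1$,

$$m_t(1)-m_t(1/2)=-2\ln\mathbb E\sqrt u\ge\mathbb E(\sqrt u-1)^2\ge\tfrac14(\mathbb E|u-1|)^2\ge c\operatorname{Var}u .$$

Finally, $m_t(1)-m_t(0)=\mathbb E(u-1-\ln u)$, and $u-1-\ln u$ is at most a constant times $(u-1)^2(1+u^{-1/4})$. The same two inequalities bound this expectation by $C\operatorname{Var}u$. □

## 4 The Strategy WAAD and Its Competitive Performance

We begin with upper bounds. They need no lower bound on the price relatives and no modification of the strategies.

**Theorem 1** *In the standard setting, WAAC has $R_T\le\Delta_T$ and WAAD has $R_T\le\Delta_T+\sum_t\eta_t$. In particular, if $N\le T$ and $\eta_t=\min\{1,\sqrt{N/t}\}$, then WAAD has*

$$R_T\le\sqrt{NT}\,\big(\ln(T+1)+2\big).$$

*Proof* We have $m_t(1)\ge m_t(\eta_t)$, and Lemma 2 gives $m_t(0)\ge m_t(\eta_t)-\eta_t$. Sum over $t$ and apply Lemma 1(a). □

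For the lower bounds we need to know which stocks a leader discards. Let $\mathbf b^*$ be a leader after $t$ days, and put $D^i=\sum_{s\le t}x_s^i/(\mathbf b^*\cdot\mathbf x_s)$. The first-order condition gives $D^i\le t$ for all $i$. Consequently, if a vector $\mathbf v$ with an entry equal to 1 has occurred at least $\mu$ times, then

$$\mathbf b^*\cdot\mathbf v\ge\mu/t. \tag{3}$$

With $\phi(u)=u-1-\ln u\ge0$, direct expansion gives

$$G_t^*-G_t(\mathbf b)=\sum_i b^i(t-D^i)+\sum_{s\le t}\phi\Big(\frac{\mathbf b\cdot\mathbf x_s}{\mathbf b^*\cdot\mathbf x_s}\Big). \tag{4}$$

Every term on the right is nonnegative. In particular, the leader holds none of stock $i$ when $D^i<t$.

The next lemma is our main construction. Repeating constraints with geometric multiplicities has a precedent in lower bounds for interior point methods (Deza et al. 2008).

**Lemma 3** *For every $\delta\in(0,1)$ there are constants $M$ and $C_\delta$ with the following property. For each integer $L\ge0$, put $n=2^{L+1}-1$. There are vectors $\mathbf v_1,\dots,\mathbf v_n\in[0,1]^{M(L+1)}$, each with largest entry 1, and positive integers $\mu_1,\dots,\mu_n$ with $\sum_j\mu_j\le C_\delta2^{(1+\delta)L}$, such that the following holds for every $l$. If $\mathbf z\ge0$ and $\mathbf z\cdot\mathbf v_j\ge\mu_j$ for all $j<l$, then*

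$$\sum_{j<l}\frac{\mu_jv_j^i}{\mathbf z\cdot\mathbf v_j}\le\frac18\qquad\text{whenever }v_l^i>0. \tag{5}$$

*Proof* Let $\theta=2^{-\delta/2}$, and let $M$ be a power of two, to be chosen last. Take a complete binary tree with leaves at level 0 and root at level $L$. Give each level its own $M$ stocks, and assign them cyclically, from left to right, to the nodes of that level.

For a node $J$ at level $k$, let $\mathbf e(J)$ be the unit vector of its stock, and let $J^{(a)}$ be its ancestor $a$ levels higher. Define

$$\mathbf v_J=\mathbf e(J)+\frac1M\sum_{a=1}^{L-k}\theta^a\,\mathbf e(J^{(a)}),\qquad \mu_J=\lceil(2/\theta^2)^k\rceil .$$

List the nodes in postorder: left subtree, right subtree, root. The multiplicities sum to at most $2\cdot2^{(1+\delta)L}/(1-2^{-\delta})$. Also, coordinatewise,

$$\mathbf v_J\ge\frac{\theta^a}{M}\,\mathbf v_{J^{(a)}}. \tag{6}$$

Let $I$ be the $l$th node, and suppose $v_I^i>0$. Then $i$ is the stock of a node $P$ that is $I$ or an ancestor of $I$. Let $k$ be the level of $P$.

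The nodes preceding $I$ form disjoint complete subtrees. Their roots are the children of $I$ and the left siblings of $I$ and of its ancestors. At most two of these roots lie on any level. Fix one such root $K$, at level $h$, and consider its $2^a$ descendants $J$ at level $h-a$. Apply the hypothesis on $\mathbf z$ to $J$, and also to $K$ through (6). This gives

$$\frac{\mu_J}{\mathbf z\cdot\mathbf v_J}\le\min\{1,\,2M(\theta/2)^a\}=M2^{-a}\sigma_a,\qquad \sigma_a:=\min\{2^a/M,\,2\theta^a\}. \tag{7}$$

If $h-a>k$, all these nodes have $v_J^i=0$. Otherwise we claim that

$$2^{-a}\sum_Jv_J^i\le\theta^{\,k-h+a}/M. \tag{8}$$

For $h-a<k$, each individual entry satisfies this bound. For $h-a=k$, the left side is the fraction of these nodes whose stock is $i$. If $2^a\ge M$, this fraction is $1/M$. If $2^a<M$, the fraction is zero. Indeed, the parent of $K$ is an ancestor of $P$, its $2^{a+1}\le M$ descendants at level $k$ have distinct stocks, and $P$ lies outside the subtree of $K$. This proves (8).

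Combining (7) and (8) and summing over the roots, the left side of (5) is at most

$$\sum_{a\ge0}\sigma_a\cdot2\sum_{h\le k+a}\theta^{\,k-h+a}\le\frac2{1-\theta}\sum_{a\ge0}\min\{2^a/M,\,2\theta^a\}.$$

By dominated convergence this tends to 0 as $M\to\infty$. It does not involve $L$, so a suitable $M$ depends only on $\delta$. □

Suppose the market shows $\mathbf v_1$ for $\mu_1$ days, then $\mathbf v_2$ for $\mu_2$ days, and so on. By (3)–(5), the current leader loses everything on the first day of each later block. Thus $O_\delta(\ln T)$ stocks suffice to ruin it on order $T^{1/(1+\delta)}$ days. Stocks can be reused because money placed on an ancestor also pays on all earlier days beneath that ancestor, which makes the stocks of those days dispensable again.

We now turn these ruins into regret. Fix a regularized leader with $R_T<\infty$. Its portfolios almost surely have positive coordinates, since otherwise some $\mathbf e^i$ would cause infinite regret.

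By (1), there is a *window* of $U=\lfloor T/\lceil\log_2T\rceil\rfloor$ consecutive days on which $\eta_t$ falls by a factor of at most 2. We use only sequences that are idle outside this window, and we renumber its days $1,\dots,U$. Put $\beta_t=1/\eta_t$ and $F_t=G_{t-1}-\beta_t\Psi$. Define the nonnegative quantities

$$\Lambda_t=G^*_{t-1}-F_t(\mathbf b_t),\qquad h_t=F_{t+1}(\mathbf b_{t+1})-F_{t+1}(\mathbf b_t),\qquad d_t=(\beta_{t+1}-\beta_t)\Psi(\mathbf b_t).$$

They satisfy

$$G^*_{t-1}-G_{t-1}(\mathbf b_t)\le\Lambda_t,\qquad d_t\le(\beta_{t+1}/\beta_t-1)\Lambda_t. \tag{9}$$

Since $F_1(\mathbf b_1)=0$, telescoping gives, for $s<U$,

$$G_s^*-\sum_{t\le s}\ln(\mathbf b_t\cdot\mathbf x_t)=\Lambda_{s+1}+\sum_{t\le s}(h_t-d_t). \tag{10}$$

**Lemma 4** *For every $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. Let $T\ge C$ and $\min\{N,\Delta\}\ge C\ln T$. If $\mathbb E\Lambda_t\le\Delta$ for all $t\le U$ and all sequences that are idle outside the window, then*

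$$R_T\ge\min\{N/\Delta,1\}\,T^{1-\varepsilon}-2\Delta .$$

*Proof* We may assume that $\Delta\le T^{1-\varepsilon}$, since otherwise the bound is negative.

*Step 1: the market.* Apply Lemma 3 with $\delta=\varepsilon/2$, and put

$$Q=\Big\lfloor\frac{\min\{N,\Delta\}}{2M\log_2T}\Big\rfloor,\qquad r=\Big\lceil\frac{10^4\Delta\ln T}{Q}\Big\rceil,\qquad A=Q\sum_{j\le n}(r\mu_j+1),\qquad\lambda=\frac r{100A}.$$

For $C$ large we have $Q\ge1$ and $r\ge800$. Choose the largest $L$ with $2A+1\le U$. It exists for large $T$, because $A=O_\delta(2^{(1+\delta)L}\Delta\ln T)$. Maximality of $L$, together with $2^{\delta L}\le T^\delta$, gives $n\ge c_\delta T^{1-\delta}/(\Delta\ln^2T)$. Hence, for large $T$,

$$Qn/4\ge\min\{N/\Delta,1\}\,T^{1-\varepsilon}. \tag{11}$$

Since $L+1\le\log_2T$, we can choose $Q$ disjoint groups of $M(L+1)$ stocks, none containing stock $N$. Let $\mathbf v_{l,g}$ be the copy of $\mathbf v_l$ on group $g$, with zeros elsewhere.

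The market first shows $\mathbf e^N$ for $A$ days. It then plays rounds $l=1,\dots,n$, using fresh randomness in each.

- For each group $g$ it tosses a fair coin. It spends one day showing the *primer* $\mathbf v_{l,g}+\lambda\mathbf 1$ on heads, or $\mathbf e^N$ on tails.
- It then takes the groups in uniformly random order. For group $g$ it shows a *block* of $r\mu_l$ copies of $\mathbf v_{l,g}$.

This uses $2A$ days, and the remaining days are idle. For a fixed round $l$, write

$$Y_g(\mathbf b)=\mathbf b\cdot\mathbf v_{l,g},\qquad \psi_g=\frac{Y_g}{Y_g+\lambda}.$$

*Step 2: $\psi_g$ rises during the block of $g$.* Consider the moment after the primers and the first $k$ blocks of round $l$, where $0\le k\le Q$. Let $t\in[A,2A]$ be the number of elapsed days, and let $\mathbf b^*$ be a leader. Call those $k$ groups *done* and the others *waiting*.

Let $g$ be waiting and $v^i_{l,g}>0$. By (3), Lemma 3 applies to the restriction of $(t/r)\mathbf b^*$ to group $g$. So the earlier blocks contribute at most $t/8$ to $D^i$. A primer $\mathbf v+\lambda\mathbf 1$ contributes at most $1+v^i/(\mathbf b^*\cdot\mathbf v+\lambda)$. These contributions are bounded as follows.

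- The terms 1 sum to at most $Qn\le A/r\le t/8$.
- The fractions from earlier rounds sum to at most the contribution of the blocks, hence to at most $t/8$.
- In the current round, only the primer of $g$ can have a nonzero fraction, and it is at most $1/\lambda\le t/8$.

Thus $D^i\le t/2$. By (4) and (9), $\Lambda_{t+1}\ge(A/2)\sum_{g\text{ waiting}}Y_g(\mathbf b_{t+1})$. Since $\psi_g\le Y_g/\lambda$,

$$\sum_{g\text{ waiting}}\psi_g(\mathbf b_{t+1})\le200\Lambda_{t+1}/r. \tag{12}$$

If $g$ is done, (3) gives $Y_g(\mathbf b^*)\ge r/(2A)=50\lambda$. If $Y_g(\mathbf b_{t+1})\ge Y_g(\mathbf b^*)/e$, then $1-\psi_g(\mathbf b_{t+1})\le0.06$. Otherwise the block of $g$ contributes at least $r\phi(1/e)=r/e$ to (4). Therefore

$$\sum_{g\text{ done}}\big(1-\psi_g(\mathbf b_{t+1})\big)\le0.06k+3\Lambda_{t+1}/r. \tag{13}$$

Condition on the investor's randomness, the earlier rounds, the current coins and the *set* of done groups. These determine $G_t$, and hence $\mathbf b_{t+1}$. The next group is uniform among the waiting groups, and the most recent group is uniform among the done groups.

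Let $\psi_g^-$ and $\psi_g^+$ be the values of $\psi_g$ at the portfolios held on the first day of the block of $g$ and on the day after that block. Averaging (12) and (13) and summing over positions gives

$$\sum_g\mathbb E(\psi_g^-+1-\psi_g^+)\le0.06Q+\frac{203\Delta}{r}\sum_{k=1}^Q\frac1k\le\frac Q4 .$$

Each variable $\psi_g^-+1-\psi_g^+$ is nonnegative, so conditioning on a fair coin at most doubles its mean. Hence

$$\sum_g\mathbb E\big(\psi_g^+-\psi_g^-\mid\text{the coin of }g\text{ is tails}\big)\ge Q/2. \tag{14}$$

*Step 3: the rise is costly.* Fix $g$ and all randomness except its coin in this round. Use plain symbols for the run with tails and tildes for the run with heads. Put $\ell=\ln Y_g$ and $\tilde\ell=\ln(Y_g+\lambda)$.

The two runs differ on one earlier day, which shows $\mathbf e^N$ in one run and the primer in the other. For the comparison below we need this difference to be a function of $Y_g$ alone. We therefore make one adjustment to the market of Step 1: **every tails day is idle, showing $\mathbf 1$ in place of $\mathbf e^N$.** An idle day contributes exactly 1 to $D^i$, and Step 2 already allowed a term 1 for each of the $Qn$ coin days. So (12)–(14) hold unchanged for this market, which we use from now on.

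On the days of the block and on the day after it, we now have $\tilde F_t=F_t+\tilde\ell$. For a day $t$ of the block,

$$F_{t+1}=\tilde F_t+(\ell-\tilde\ell)-(\beta_{t+1}-\beta_t)\Psi .$$

Since $\mathbf b_{t+1}$ maximizes $F_{t+1}$ and $\tilde{\mathbf b}_t$ maximizes $\tilde F_t$,

$$h_t+\tilde d_t\ge F_{t+1}(\tilde{\mathbf b}_t)-F_{t+1}(\mathbf b_t)+\tilde d_t\ge(\ell-\tilde\ell)(\tilde{\mathbf b}_t)-(\ell-\tilde\ell)(\mathbf b_t).$$

Similarly,

$$\tilde h_t\ge\tilde F_{t+1}(\mathbf b_{t+1})-\tilde F_{t+1}(\tilde{\mathbf b}_t)\ge\tilde\ell(\mathbf b_{t+1})-\tilde\ell(\tilde{\mathbf b}_t).$$

As functions of $Y=Y_g$, the derivatives of $\ell-\tilde\ell$ and $\tilde\ell$ are $\lambda/(Y(Y+\lambda))$ and $1/(Y+\lambda)$. Both are at least $\lambda/(Y+\lambda)^2$, the derivative of $\psi_g$. The left sides above are also nonnegative. Whichever way $Y_g$ moves, we therefore have

$$h_t+\tilde d_t\ge\psi_g(\tilde{\mathbf b}_t)-\psi_g(\mathbf b_t),\qquad \tilde h_t\ge\psi_g(\mathbf b_{t+1})-\psi_g(\tilde{\mathbf b}_t).$$

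Add these inequalities and sum over the block. The right side telescopes to $\psi_g^+-\psi_g^-$ in the run with tails. Averaging over the coin and using (14), each round contributes at least $Q/4$ to $\mathbb E\sum_t(h_t+d_t)$.

*Step 4: conclusion.* On the window, $\sum_t(\beta_{t+1}/\beta_t-1)\le1$, so (9) gives $\mathbb E\sum_td_t\le\Delta$. By (10), the regret averaged over our random sequences is at least $Qn/4-2\Delta$. Some fixed sequence has at least this regret, and (11) completes the proof. □

**Theorem 2** *For every $\varepsilon>0$ there is a constant $C$ such that, whenever $T\ge C$ and $C\ln T\le N\le T$, every regularized leader has*

$$R_T\ge\sqrt{NT}\;T^{-\varepsilon}.$$

*The same holds for WAAD with any prior and any exponents satisfying (1).*

*Proof* We may assume $\varepsilon<1/2$ and $R_T<\infty$. Any initial part of a sequence can be completed with idle days, so (9) and (10) give

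$$\mathbb E\Lambda_{s+1}\le R_T+\sum_{t\le s}(\beta_{t+1}/\beta_t-1)\,\mathbb E\Lambda_t .$$

By induction, $\mathbb E\Lambda_t\le R_T\beta_t/\beta_1\le2R_T$.

Apply Lemma 4 with $\varepsilon/2$, calling its constant $C'$, and with $\Delta=\max\{2R_T,C'\ln T\}$. We obtain $3\Delta\ge\min\{N/\Delta,1\}T^{1-\varepsilon/2}$. Since $N\le T$, it follows that $\Delta\ge\frac13\sqrt{NT}\,T^{-\varepsilon/2}$. For large $T$ this exceeds both $C'\ln T$ and $2\sqrt{NT}\,T^{-\varepsilon}$, which proves the first claim.

For WAAD, we may assume that $q$ gives no mass to the boundary of $\mathbf B$, since otherwise the first day can cause infinite regret. We use the Gumbel process representation (Maddison et al. 2014). Let $\mathbf u_1,\mathbf u_2,\dots$ be independent draws from $q$, and let $\tau_1<\tau_2<\dots$ be an independent unit-rate Poisson process. Put

$$\Psi(\mathbf b)=\inf\{\ln(\tau_k/\tau_1):\mathbf u_k=\mathbf b\}.$$

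With $w=S_{t-1}^{\eta_t}$, rule (2) selects the $\mathbf u_k$ that minimizes $\tau_k/w(\mathbf u_k)$. The pairs $(\tau_k/w(\mathbf u_k),\mathbf u_k)$ form a Poisson process with intensity $d\tau\,w(\mathbf u)q(d\mathbf u)$. The selected point therefore has law $p_t$. This regularized leader has the same regret as WAAD on every sequence. □

Theorems 1 and 2 determine the best regret in the class (2) up to a factor $T^{o(1)}$. We can also find the regret of each individual exponent.

**Theorem 3** *Let $T\to\infty$ with $N/\ln T\to\infty$ and $N=T^{o(1)}$. For fixed $0\le\alpha<1$, WAAD with the uniform prior and $\eta_t=t^{-\alpha}$ has*

$$R_T=T^{\max\{\alpha,\,1-\alpha\}+o(1)}.$$

*FTRL with the logarithmic barrier and any fixed weight has $R_T\ge T^{1-o(1)}$.*

*Proof* The upper bound follows from Theorem 1.

If $\mathbf x_t=\mathbf e^1$ on every day, then $p_t$ is a Dirichlet law and

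$$-m_t(0)\ge-m_t(1)\ge1-\bar b_t^1=\frac{N-1}{\eta_t(t-1)+N}\ge\frac{t^{\alpha-1}}3 .$$

Thus both WAAC and WAAD have $R_T\ge T^\alpha/3$. This settles the case $\alpha\ge1/2$.

In the representation above, $\min_k\tau_k/w(\mathbf u_k)$ is exponential with rate $\int w\,dq$, and $\tau_1$ is exponential with rate 1. Hence $\mathbb EF_t(\mathbf b_t)=\Phi_{t-1}(\eta_t)$, and Lemma 1(a) gives $\mathbb E\Lambda_t\le\Delta_T=T^{\alpha+o(1)}$. For $\alpha<1/2$ and every sufficiently small $\varepsilon$, Lemma 4 now yields $R_T\ge T^{1-\alpha-\varepsilon-o(1)}$.

For the barrier, $\Psi(\mathbf b)=-\sum_i\ln(Nb^i)$ and $\beta_t=\beta$. Evaluating $F_t$ at $(1-1/T)\mathbf b^*+\mathbf 1/(NT)$, where $\mathbf b^*$ maximizes $G_{t-1}$, shows that $\Lambda_t\le1+\beta N\ln T=T^{o(1)}$. Apply Lemma 4 again. □

## 5 The Gain of WAAC from Combining

By Lemma 2, the daily premium is comparable to $\nu_t(\mathbf x_t)$. The next lemma shows that this variance is large when the day's return comes only from stocks that WAAC has almost abandoned.

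**Lemma 5** *In the standard setting, put $\kappa=\eta_t(t-1)+N$. Then $\bar b_t^i\ge1/\kappa$ for all $i$. If $\mathbf x$ vanishes outside a set $O$ of stocks, then*

$$\big(1+\nu_t(\mathbf x)\big)\Big(1+\frac1\kappa\Big)\ge1+\frac1{\kappa\sum_{i\in O}\bar b_t^i}.$$

*Proof* Let $\mathbf b\sim p_t$, and let $\xi$ be an independent Gamma variable with shape $\kappa$ and scale 1. On the positive orthant, $\mathbf z=\xi\mathbf b$ has density proportional to $e^{-\sum_iz^i}\prod_{s<t}(\mathbf z\cdot\mathbf x_s)^{\eta_t}$.

Put $\rho=\sum_{i\in O}z^i$. Condition on the coordinates outside $O$ and on the proportions $z^i/\rho$ for $i\in O$, and write $\mathbb E'$ for the conditional expectation. The conditional density of $\rho$ is proportional to $f(\rho)e^{-\rho}/\rho$, where

$$f(\rho)=\rho^{|O|}\prod_{s<t}(a_s+a_s'\rho)^{\eta_t},\qquad a_s,a_s'\ge0 .$$

The function $H=\rho f'/f$ is nondecreasing and at least 1. Integrating the derivatives of $fe^{-\rho}$ and $\rho fe^{-\rho}$ over $(0,\infty)$ gives

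$$\bar\rho:=\mathbb E'\rho=\mathbb E'H\ge1,\qquad \mathbb E'\rho^2=\bar\rho+\mathbb E'(\rho H)\ge\bar\rho+\bar\rho^{\,2}.$$

The last step is Chebyshev's inequality for monotone functions. Since $\mathbb E\rho=\kappa\sum_{i\in O}\bar b_t^i$, taking $O=\{i\}$ proves the first claim.

We have $\mathbf z\cdot\mathbf x=\omega\rho$, where $\omega$ is fixed by the conditioning. By Cauchy–Schwarz,

$$\mathbb E(\mathbf z\cdot\mathbf x)^2\ge\mathbb E(\omega^2\bar\rho^{\,2})+\mathbb E(\omega^2\bar\rho)\ge(\mathbb E\,\mathbf z\cdot\mathbf x)^2\Big(1+\frac1{\mathbb E\rho}\Big).$$

By the independence of $\xi$ and $\mathbf b$, the left side equals $(\mathbb E\,\mathbf z\cdot\mathbf x)^2(1+1/\kappa)(1+\nu_t(\mathbf x))$. □

**Theorem 4** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that, for $T\ge C$ and $N\ge C\ln T$, there is a sequence of price relatives with the following property. In every standard setting with $3N/(t-1)\le\eta_t\le1/2$ for all $t>T/2$,*

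$$P_T\ge\frac{T^{1-\varepsilon}}N\qquad\text{and}\qquad\sum_{t\le T}\ln(\bar{\mathbf b}_t\cdot\mathbf x_t)\ge G_T^*+\frac{T^{1-\varepsilon}}N-\Delta_T .$$

*In particular, if $N/\ln T\to\infty$ and $N=T^{o(1)}$, the wealth of the original WAAC can exceed that of BCRP by a factor $\exp(T^{1-o(1)})$.*

*Proof* Apply Lemma 3 with $\delta=\varepsilon/2$ and the largest $L$ such that $W=\sum_j\mu_j\le T/2$. Then $n\ge c_\delta T^{1-\delta}$. Place the vectors on stocks other than $N$. The market shows $\mathbf e^N$ for $T-W$ days, and then each $\mathbf v_l$ in turn for $\mu_l$ days.

Let $t$ be the first day of block $l$, and let $O$ be the support of $\mathbf v_l$. By (3)–(5),

$$G^*_{t-1}-G_{t-1}(\mathbf b)\ge\tfrac78(t-1)\sum_{i\in O}b^i .$$

Integrate against $p_t$ and use Lemma 1(b). Since $\eta_t(t-1)\ge3N$, we get

$$\kappa\sum_{i\in O}\bar b_t^i\le\frac{8N\kappa}{7\eta_t(t-1)}\le2N,\qquad \kappa\ge4N .$$

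Lemma 5 gives $\nu_t(\mathbf x_t)\ge1/(8N)$. Lemma 2 then gives $m_t(1)-m_t(\eta_t)\ge c/(8N)$.

On all other days this difference is nonnegative. Hence $\sum_t(m_t(1)-m_t(\eta_t))\ge T^{1-\varepsilon}/N$ for large $T$. The two claims follow from $m_t(\eta_t)\ge m_t(0)$ and from Lemma 1(a). For the original WAAC in the stated range of $N$, we have $\Delta_T=T^{1/2+o(1)}$. □

It remains to show that order $\ln T$ stocks are needed. We group the days by the magnitudes of the portfolio's coordinates, in the spirit of the polylogarithmic bound for the logarithmic barrier with fixed $N$ (see van Erven et al. 2020; Zimmert et al. 2022). We then use the determinant argument of Hazan et al. (2007).

**Theorem 5** *There is an absolute constant $C$ such that, in the standard setting with $N\le\ln T$, every sequence satisfies*

$$P_T\le\exp\big(C\sqrt{N\ln T}\big)/\eta_T .$$

*Consequently, if $N=o(\ln T)$, then WAAD with $\eta_t=1$ has $R_T\le T^{o(1)}$.*

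*Proof* Apply Lemma 2 with $\mathbf e^i$ and $\mathbf x_s$ in place of $\mathbf x_t$, and then apply Lemma 1(b). This gives

$$\sum_i\nu_t(\mathbf e^i)+\sum_{s<t}\nu_t(\mathbf x_s)\le O(N)+O(1)\Big(G_{t-1}(\bar{\mathbf b}_t)-\int G_{t-1}\,dp_t\Big)=O(N/\eta_T). \tag{15}$$

Put $K=\sqrt{N\ln T}$, and classify the days by the vector $(\lfloor-\ln\bar b_t^i/K\rfloor)_{i\le N}$. Lemma 5 gives $\bar b_t^i\ge1/(2T)$. So there are at most $(1+\ln(2T)/K)^N\le e^{2K}$ classes.

Fix a class, and let $\mathbf w$ be the portfolio of WAAC on one of its days. All portfolios of the class are within a factor $e^K$ of $\mathbf w$ in each coordinate. Put

$$\mathbf y_s=\frac{\mathbf x_s}{\mathbf w\cdot\mathbf x_s},\qquad V_t=\operatorname{diag}\big((w^i)^{-2}\big)+\sum_{s<t,\ s\text{ in the class}}\mathbf y_s\mathbf y_s^\top .$$

Let $\Sigma_t$ be the covariance matrix of $p_t$. For $t$ in the class, (15) gives $\operatorname{tr}(\Sigma_tV_t)=O(e^{2K}N/\eta_T)$. Also,

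$$\nu_t(\mathbf x_t)\le e^{2K}\,\mathbf y_t^\top\Sigma_t\mathbf y_t\le e^{2K}\operatorname{tr}(\Sigma_tV_t)\;\mathbf y_t^\top V_t^{-1}\mathbf y_t .$$

We have $\mathbf y_t^\top V_t^{-1}\mathbf y_t\le\sum_i(w^iy_t^i)^2\le1$. The matrix determinant lemma therefore gives

$$\sum_{t\text{ in the class}}\mathbf y_t^\top V_t^{-1}\mathbf y_t\le2\ln\frac{\det V_{T+1}}{\det V_1}\le2N\ln(T+1).$$

Summing over the classes and using Lemma 2, we obtain $P_T=O(e^{6K}N^2\ln(T+1)/\eta_T)$. This proves the bound, since $N\le K$ and $\ln T\le K^2$. The regret of WAAD is that of WAAC plus $P_T$, so the last claim follows from Theorem 1. □

## 6 Comparison of the Strategies

The constant $M$ in Lemma 3 is large, so we compare the strategies by their proved growth rates rather than by simulation. Table 1 uses the uniform prior and $\eta_t=t^{-\alpha}$ with $0\le\alpha<1$.

**Table 1** Growth rates, where an entry $a$ stands for $T^{a+o(1)}$

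| Quantity | $N=o(\ln T)$ | $\ln T\ll N\le T^{o(1)}$ |
|---|---|---|
| Worst-case regret of WAAC | $\alpha$ | $\alpha$ |
| Worst-case regret of WAAD | $\alpha$ | $\max\{\alpha,1-\alpha\}$ |
| Largest premium $P_T$ | at most $\alpha$ | $1$ |

With few stocks, drawing and combining have the same regret exponent, and Cover's choice $\alpha=0$ is best for both. With more stocks, the guarantee of UP depends on combining. On some sequences its average portfolio has regret $O(N\ln T)$, while a portfolio drawn from the same weights has regret $T^{1-o(1)}$. The choice $\alpha=1/2$ is the smallest $\alpha$ for which the two decision rules have the same regret exponent.

## 7 Conclusions

The exponent $1/\sqrt t$ of WAAC is optimal, up to $T^{o(1)}$, for an investor who follows one expert at a time among $\ln T\ll N\le T^{o(1)}$ stocks. The underlying reason is that $O_\varepsilon(\ln T)$ stocks suffice to ruin the leader $T^{1-\varepsilon}$ times. This fact also shows that the best regret of regularized and perturbed leaders is $\sqrt{NT}$ up to $T^{o(1)}$ for $\ln T\ll N\le T$, and that WAAC can beat BCRP by a nearly exponential factor.

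Our constructions use zero price relatives, as the universality theorem of Zhang and Yang permits. They give no lower bound for markets whose relatives stay above a fixed positive constant. We also leave open whether the factor $T^{-\varepsilon}$ in Theorem 2 can be replaced by a power of $\ln T$.

## References

Barlow, R. E., Marshall, A. W., & Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. *Annals of Mathematical Statistics*, *34*, 375–389.

Bobkov, S., & Madiman, M. (2011). The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory*, *57*, 4940–4954.

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance*, *1*, 1–29.

Cover, T. M., & Ordentlich, E. (1996). Universal portfolios with side information. *IEEE Transactions on Information Theory*, *42*, 348–363.

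Deza, A., Nematollahi, E., & Terlaky, T. (2008). How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Mathematical Programming*, *113*, 1–14.

Gofer, E., & Mansour, Y. (2016). Lower bounds on individual sequence regret. *Machine Learning*, *103*, 1–26.

Guzmán, C., Mehta, N. A., & Mortazavi, A. (2021). Best-case lower bounds in online learning. arXiv:2106.12688.

Hazan, E., Agarwal, A., & Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, *69*, 169–192.

Jézéquel, R., Ostrovskii, D. M., & Gaillard, P. (2022). Efficient and near-optimal online portfolio selection. arXiv:2209.13932.

Jouanne, V., Santoni, M. L., & Scullin, M. L. (2026). Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058.

Kalnishkan, Y., & Vyugin, M. V. (2008). The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences*, *74*, 1228–1244.

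Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, *30*, 307–358.

Maddison, C. J., Tarlow, D., & Minka, T. (2014). A* sampling. In *Advances in Neural Information Processing Systems 27*.

Narayanan, H., & Rakhlin, A. (2010). Random walk approach to regret minimization. In *Advances in Neural Information Processing Systems 23*.

van Erven, T., van der Hoeven, D., Kotłowski, W., & Koolen, W. M. (2020). Open problem: Fast and optimal online portfolio selection. In *Proceedings of the 33rd Conference on Learning Theory* (pp. 3864–3869).

Zhang, Y., & Yang, X. (2016). Online portfolio selection strategy based on combining experts' advice. *Computational Economics*. doi:10.1007/s10614-016-9585-0.

Zimmert, J., Agarwal, N., & Kale, S. (2022). Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. arXiv:2202.02765.
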